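# Sharp Policy Guarantees for Synchronous Q-Learning in Average Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with a growing discount factor is a feasible method for average reward reinforcement learning (RL): it needs no unknown problem parameter as input. Its known guarantees for learning a policy are, however, much weaker than those for estimating the optimal reward. We close this gap in the synchronous setting. For weakly communicating Markov decision processes (MDPs) with bias span at most $H$, one schedule that does not depend on $H$ solves both tasks with $\widetilde O(SAH^3/\epsilon^3)$ samples. The best previous span-based policy bound for this type of update was $\widetilde O(SAH^5/\epsilon^5)$.

We also prove lower bounds for the last iterate from zero initialization, over MDPs with bounded span and no mixing assumption. No deterministic schedule improves on $\epsilon^{-3}$. A schedule that attains this rate without knowing $H$ cannot improve on $H^3$, up to logarithms.

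The main ingredient is a new property of Q-learning: for small constant step sizes, its Bellman residual falls to the noise level of a single entry, up to logarithms of the horizon. For discounted MDPs, this also shows that Q-learning with a constant step size needs $\widetilde\Theta((1-\gamma)^{-5}\epsilon^{-2})$ iterations to learn an $\epsilon$-optimal policy when $\epsilon$ is small.

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) computes a table of action values, but what one deploys is the greedy policy of that table. Finite-sample analyses usually bound the error of the table first and then convert it into a policy guarantee. The conversion costs a factor of the effective horizon (Singh and Yee, 1994).

This cost is most serious in **average-reward** RL, where the horizon must grow as the target error $\epsilon$ shrinks. Jin et al. (2024) proposed *dynamic horizon Q-learning*, which raises the discount factor along a fixed schedule. They call it *feasible* because it does not take the mixing time $t_{\rm mix}$ as input. It estimates the optimal average reward with $\widetilde O(SAt_{\rm mix}^5/\epsilon^5)$ samples. Learning a policy required a different schedule and $\widetilde O(SAt_{\rm mix}^8/\epsilon^8)$ samples, and they left the improvement of these bounds open.

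Jiao et al. (2026) replaced $t_{\rm mix}$ by the bias span $H$ and lowered the two exponents to 3 and 5. The gap between the tasks remained, which raises the question:

> *How many samples does plain Q-learning need before its greedy policy is near-optimal, under the best feasible schedule?*

We show that over MDPs with bias span $H$ the exponent is 3 for both tasks. Our analysis bounds the Bellman residual of the last iterate directly. The error of the table can exceed the residual by a factor of the horizon, because maximization bias accumulates. We prove that this accumulation does not reach the residual.

### 1.1 Related Work

**Plain Q-learning for average reward.** The closest results are the two above. Bravo and Cominetti (2024) bound the residual of relative value iteration (RVI) Q-learning, with $\epsilon^{-6}$ dependence. Other analyses use parameters beyond the span. Chen et al. (2026) obtain $\epsilon^{-2}$ for a lazy variant under a reachability assumption, with a factor exponential in a hitting time. For RVI Q-learning in weakly communicating MDPs, Kar et al. (2026) give gap-dependent bounds. The minimax rates in arXiv:2612.38720 involve a hitting-time parameter.

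**Other average-reward algorithms.** The minimax sample complexity is $\widetilde\Theta(SAH/\epsilon^2)$ (Wang et al., 2022; Zurek and Chen, 2024). Model-free methods with variance reduction attain $\epsilon^{-2}$ without prior knowledge (Lee et al., 2025; Zurek and Chen, 2026). Our subject is the plain update, and our lower bound separates it from these methods.

**Discounted Q-learning.** Sharpening Wainwright (2019), Li et al. (2024) show that $\widetilde\Theta((1-\gamma)^{-4}\epsilon^{-2})$ iterations are needed for an $\epsilon$-accurate table. The usual conversion gives $(1-\gamma)^{-6}\epsilon^{-2}$ for the policy, which is the best earlier bound we know. Their lower bound, like one of our instances, uses maximization bias (Thrun and Schwartz, 1993).

**Related techniques.** That averaging makes the residual of a noiseless nonexpansive iteration decay at a square-root rate is due to Baillon and Bruck (1996) and Cominetti et al. (2014). Freezing a control while rescaling time is a classical way to prove semiconcavity of value functions (Fleming and Soner, 2006). Our key lemma adapts this idea to sampled updates.

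### 1.2 Our Contributions

First, we give one feasible schedule that solves both tasks at every iteration count (Theorem 3.1). The table lists samples per state-action pair, up to logarithms.

| | Optimal reward | Policy |
|---|---|---|
| Jin et al. (2024) | $t_{\rm mix}^5/\epsilon^5$ | $t_{\rm mix}^8/\epsilon^8$ |
| Jiao et al. (2026) | $H^3/\epsilon^3$ | $H^5/\epsilon^5$ |
| Theorem 3.1 | $H^3/\epsilon^3$ | $H^3/\epsilon^3$ |

Second, we prove a lower bound for both tasks over MDPs of bounded span (Theorem 3.3). It covers all deterministic sequences of step sizes and discount factors. It shows that $\epsilon^{-3}$ is optimal, and that $H^3$ is optimal for feasible schedules attaining that rate.

Third, we bound the residual of Q-learning with a small constant step size (Theorem 4.1). This yields Theorem 3.1. It also settles the discounted policy complexity for constant step sizes (Theorem 5.1), which is one power of the horizon above the complexity of estimating the table.

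## 2 Problem Setup

An MDP has $S$ states, $A$ actions, a transition kernel $P$ and rewards $r(s,a)\in[0,1]$. We view $P$ as an $SA\times S$ matrix. We write $\|x\|$ for the maximum norm and $\operatorname{sp}(x)=\max x-\min x$. The letters $C,c$ denote positive absolute constants that may change between lines.

**Learning objective.** The average reward of a policy $\pi$ is
$$J^\pi(s)=\liminf_{N\to\infty}\frac1N\,\mathbb E_\pi\Big[\sum_{k=1}^N r(s_k,a_k)\,\Big|\,s_1=s\Big].$$
Let $J^*$ be the optimal average reward. The *policy task* asks for $\pi$ with $J^\pi(s)\ge J^*-\epsilon$ for all $s$. The *reward task* asks for an estimate of $J^*$ within $\epsilon$.

### 2.1 Sampling Scheme

At iteration $t$, a generative model supplies an independent next state for each pair $(s,a)$. We record these states in a zero-one matrix $P_t$, so that $\mathbb EP_t=P$. Thus $T$ iterations use $SAT$ samples.

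### 2.2 Bias Span

**Assumption 2.1.** There are a constant $J^*$ and a vector $h$ with $\operatorname{sp}(h)\le H$, where $H\ge1$, such that
$$J^*+h(s)=\max_a\{r(s,a)+(Ph)(s,a)\}\quad\text{for all }s.\tag{1}$$

Then $J^*$ is the optimal average reward from every state. Every weakly communicating MDP satisfies the assumption for some $H$ (Puterman, 1994). If all policies mix in time $t_{\rm mix}$, one can take $H=O(t_{\rm mix})$ (Wang et al., 2022).

## 3 Algorithm: Dynamic Horizon Q-Learning

### 3.1 Recap: The Q-Learning Update

For a table $q$, write $v(s)=\max_aq(s,a)$ and $\mathcal T_\gamma q=r+\gamma Pv$. For $\gamma<1$, let $q^*_\gamma$ be the fixed point of $\mathcal T_\gamma$ and $v^*_\gamma$ its value function. Q-learning performs
$$q_t=(1-\eta_t)q_{t-1}+\eta_t\,(r+\gamma_tP_tv_{t-1}).\tag{2}$$
Let $\pi_t$ be any greedy policy for $q_t$. Define the deterministic normalizer
$$z_0=0,\qquad z_t=(1-\eta_t+\eta_t\gamma_t)z_{t-1}+\eta_t .$$
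Adding a constant $b$ to all rewards adds $bz_t$ to all entries of $q_t$.

### 3.2 A Feasible Schedule

Fix $\delta\in(0,1)$, and put $p=\log(8SA/\delta)$ and $c_0=2^{-28}$. We have not optimized constants.

> **Algorithm 1.** Set $q_0=0$. For epochs $k=1,2,\dots$, continue (2) for $\lceil 2k\,2^k/\eta\rceil$ iterations with
> $$\gamma=1-2^{-k},\qquad \eta=c_0\,4^{-k}/p .$$

This is Algorithm 2 of Jin et al. (2024) with a new schedule. Up to logarithms, $1-\gamma_t\asymp t^{-1/3}$ and $\eta_t\asymp t^{-2/3}$.

### 3.3 Theory for Learning the Policy and the Optimal Reward

**Theorem 3.1.** *Under Assumption 2.1, for each $T\ge2$, Algorithm 1 satisfies the following for all $s$ with probability at least $1-\delta$:*
$$J^*-J^{\pi_T}(s)\ \le\ \|\mathcal T_1q_T-q_T-J^*\mathbf 1\|\ \le\ CH(\log T)^2\Big(\frac{p\log T}{T}\Big)^{1/3},$$
$$\Big|\frac{v_T(s)}{z_T}-J^*\Big|\ \le\ CH\Big(\frac{p\log T}{T}\Big)^{1/3}.$$

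The proof is in Appendix B.

**Remark 3.2.** Under mixing, the same run also estimates the bias function $q^*=r-J^*\mathbf 1+Ph$. If every stationary randomized policy mixes in time $t_{\rm mix}$, then $\operatorname{sp}(q-q^*)\le4t_{\rm mix}\operatorname{sp}(\mathcal T_1q-q)$ for all $q$ (Zurek and Chen, 2026, Lemmas 4.3 and 4.4). Hence $\operatorname{sp}(q_T-q^*)=\widetilde O(t_{\rm mix}HT^{-1/3})$. We do not claim that this rate is optimal.

### 3.4 Lower Bound for All Schedules

A *scheme* with $T$ iterations is a recursion
$$q_0=0,\qquad q_t=\alpha_tq_{t-1}+\beta_tP_tv_{t-1}+\kappa_tr,\tag{3}$$
with arbitrary deterministic coefficients $\alpha_t,\beta_t,\kappa_t\ge0$. Its normalizer is $z_t=(\alpha_t+\beta_t)z_{t-1}+\kappa_t$ with $z_0=0$. We exclude the case $z_T=0$, in which $q_T\equiv0$. The scheme outputs a greedy policy for $q_T$ and the estimates $\lambda v_T(s)$, for a fixed number $\lambda$.

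Schemes include both algorithms of Jin et al. (2024) under any deterministic schedule. For the policy task they also include synchronous RVI Q-learning from zero, whose iterates differ from (3) by constant vectors.

For an integer $H\ge1$, let $\mathcal C(H)$ be the class of communicating MDPs that satisfy Assumption 2.1 and have at most $H+3$ states and at most three actions per state. A scheme is *$\epsilon$-accurate on $\mathcal C(H)$* for a task if, on every MDP in the class, its error is at most $\epsilon$ at all states with probability at least $49/50$.

**Theorem 3.3.** *Fix either task. Suppose a scheme is $\epsilon_1$-accurate on $\mathcal C(1)$ and $\epsilon_H$-accurate on $\mathcal C(H)$, where $0<\epsilon_1\le1/(18H)$ and $0<\epsilon_H\le1/18$. Then*
$$T\ \ge\ \frac{cH}{\epsilon_1^2\,\epsilon_H}.$$

The proof is in Appendix C. Taking $H=1$ shows that every scheme needs $\Omega(\epsilon^{-3})$ iterations, already on four states.

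A feasible schedule must serve all values of $H$ at once. If it achieves $\epsilon_1=\Gamma T^{-1/3}$, then
$$\epsilon_H\ge\min\{1/18,\ c\,\Gamma^{-2}HT^{-1/3}\}\qquad\text{for all }H\le T^{1/3}/(18\Gamma).$$
So the error $HT^{-1/3}$ in Theorem 3.1 cannot be uniformly improved, apart from logarithms. The hard instances are not uniformly mixing, and the theorem does not exclude faster rates under that stronger assumption.

## 4 Analysis Framework

**Notations.** In this section $\gamma\in(0,1)$ and $\eta$ are constant, $q_0$ is any deterministic table, and rewards may be any real numbers. Let $p\ge\max\{2,\log(SA)\}$. For a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $X_+,X_-$ are its entrywise positive and negative parts. We write $\mathbb E_t$ for expectation given the first $t$ iterations. Put
$$n=\frac1{1-\gamma},\quad L=1+\lceil\log_2n\rceil,\quad \nu=\sqrt{p\eta},\quad d_0=\|q_0-q^*_\gamma\|,\quad g_t=\mathcal T_\gamma q_t-q_t .$$

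### 4.1 The Bellman Residual of Q-Learning

**Theorem 4.1.** *If $0<\eta\le c_0/(pn^2)$, then for all $t\ge0$,*
$$\|g_t\|_p\le5\|g_0\|+CL^2\nu\,\big(\operatorname{sp}(v^*_\gamma)+d_0\big),\tag{4}$$
$$\|g_t\|_p\le2e^{-\eta t/n}d_0+CL^2\nu\operatorname{sp}(v^*_\gamma).\tag{5}$$

Even if $v_{t-1}$ in (2) were replaced by the exact $v_\gamma^*$, an entry could fluctuate by order $\sqrt\eta\operatorname{sp}(v^*_\gamma)$. Bound (5) says that the residual reaches this level up to logarithms. The contraction argument gives a bound $n$ times this level.

### 4.2 Sketch of Analysis for Theorem 4.1

The iterates are uniformly bounded, so the following quantities are finite:
$$K=\sup_t\|g_t\|_p,\qquad \Lambda=\sup_t\|\operatorname{sp}(v_t)\|_p,\qquad \sigma=\nu\Lambda .$$
Both lemmas below assume the conditions of Theorem 4.1. The first collects routine estimates.

**Lemma 4.2.** *Let $R=\operatorname{sp}(v^*_\gamma)+d_0$, let $t'\le t\le u$, and let $b\ge0$ be an integer.*

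1. *$\Lambda\le4R$ and $\|q_t-q^*_\gamma\|_p\le2R$.*
2. *If $\eta t\le1$, then $\|g_t\|_p\le\|g_0\|+16\sigma$.*
3. *$\|\mathbb E_t[q_{u+b}-q_u]\|_p\le e^{-\eta(u-t)/n}\big(\eta b(\|g_t\|_p+4\sigma)+4\sigma\big)$.*
4. *If $\psi:\mathbb R^{SA}\to\mathbb R^{SA}$ is 1-Lipschitz, then $\|\mathbb E_t\psi(q_u)-\mathbb E_{t'}\psi(q_u)\|_p\le e\sigma\sqrt{\eta(t-t')}$.*

**Forecasts are nearly convex in time.** The forecast $M\mapsto\mathbb E_tq_{t+M}$ has increments $\eta\,\mathbb E_tg_{t+M}$, so residuals are its slopes. Fix $t$ and $M$, and put $m=\eta M$. With an independent $B\sim\operatorname{Bin}(M,\theta)$, which $\mathbb E_t$ also averages out, define the difference quotients
$$D^+_\theta=\frac{\mathbb E_t[q_{t+M+B}-q_{t+M}]}{\theta m},\qquad D^-_\theta=\frac{\mathbb E_t[q_{t+M}-q_{t+M-B}]}{\theta m}.$$
They are polynomials in $\theta$, with $D^+_0=\mathbb E_tg_{t+M}$ and $D^-_0=\mathbb E_tg_{t+M-1}$. For a convex function, backward quotients never exceed forward ones. The key lemma says that this almost holds here.

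**Lemma 4.3.** *If $1\le m\le8n$ and $\theta,\theta'\in[0,1/2]$, then*
$$\|(D^-_\theta-D^+_{\theta'})_+\|_p\le16\sigma+\big(2(\theta+\theta')\sqrt m+56\,m\nu\big)K .$$

To prove it, we delete updates at random or insert fresh ones. Because updates are i.i.d., the result has the law of a shorter or longer run. Convexity of the maximum lets us keep the greedy actions of the original run.

**A recursion over scales.** Lemma 4.3 bounds a slope at lag $M$ by difference quotients. Lemma 4.2(4) bounds those quotients by slopes at lag $2M$. With $\theta=\omega/\sqrt m$, each doubling costs about $\sigma/\omega+\omega K$. After $L$ doublings, discounting takes over. Choosing $\omega\asymp1/L$ and solving for $K$ proves the theorem. Appendix A gives the details.

## 5 Extension to Discounted Policy Learning

**Theorem 5.1.** *Consider (2) with rewards in $[0,1]$, $q_0=0$, a fixed $\gamma=1-1/n$ and a constant step size $\eta$. Let $v_\gamma^{\pi}$ be the discounted value of $\pi$.*

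*(a) Let $p=\log(8SA/\delta)$, $T\ge2$, $T/\log T\ge pn^3/c_0$ and $\eta=n\log T/T$. With probability at least $1-\delta$,*
$$\|v^*_\gamma-v_\gamma^{\pi_T}\|\le CL^2\big(1+\operatorname{sp}(v^*_\gamma)\big)\sqrt{pn^3\log T/T}.$$

*(b) For every $n\ge20$, $T\ge1$ and $\eta\in(0,1]$, there is an MDP with at most three states and two actions on which, with probability at least $1/11$,*
$$\|v^*_\gamma-v_\gamma^{\pi_T}\|\ge c\min\{1,\sqrt{n^5/T}\}.$$

The proof is in Appendix D. Since $\operatorname{sp}(v_\gamma^*)\le n$, the worst-case iteration complexity with the best constant step size is $\widetilde\Theta(n^5/\epsilon^2)$, for $\epsilon$ below an absolute constant and $\delta<1/11$.

## Conclusions

Over MDPs with bounded bias span, synchronous dynamic horizon Q-learning learns a policy as fast as it estimates the optimal reward, up to logarithms. No deterministic schedule improves the resulting exponent. Three questions remain open:

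- Does Theorem 4.1 extend to Markovian sampling, where updates are not i.i.d.?
- What is the best power of $H$ for a schedule tuned to a known $H$?
- Can decaying step sizes beat the exponent 5 in Theorem 5.1?

## A Technical Proofs Regarding Theorem 4.1

The step size condition says $n\nu\le2^{-14}$. Write (2) as $q_t=F_t(q_{t-1})$. The maps $F_t$ are i.i.d. and $(1-\eta/n)$-Lipschitz. Also
$$q_t-q_{t-1}=\eta(g_{t-1}+\xi_t),\qquad \xi_t=\gamma(P_t-P)v_{t-1},$$
where the $\xi_t$ are martingale differences with $\|\xi_t\|_p\le\Lambda$.

### A.1 Supporting Lemmas

Real martingale differences satisfy $\|\sum_i\zeta_i\|_p^2\le(p-1)\sum_i\|\zeta_i\|_p^2$ for $p\ge2$ (Rio, 2009). Apply this to each coordinate and use $(SA)^{1/p}\le e$. For martingale differences in $\mathbb R^{SA}$ this gives
$$\Big\|\sum_i\zeta_i\Big\|_p\le e\Big(p\sum_i\|\zeta_i\|_p^2\Big)^{1/2}.\tag{6}$$
The next lemma is the standard noise-filtering argument, as in Wainwright (2019).

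**Lemma A.1.** *Let $\lambda\in[1/2,3/2]$, and let $\zeta_i$ be martingale differences with $\|\zeta_i\|_p\le Z$. Suppose $x_0=0$ and*
$$x_i=(1-\lambda\eta)x_{i-1}+\lambda\eta f_i+\eta\zeta_i,\qquad\|f_i\|\le\gamma\|x_{i-1}\|.$$
*Then $\|x_i\|_p\le4\nu Z\,(1+\min\{\lambda\eta i,n\})$.*

*Proof.* Let $W_0=0$ and $W_i=(1-\lambda\eta)W_{i-1}+\eta\zeta_i$. By (6), $\|W_i\|_p\le eZ\sqrt{p\eta/\lambda}\le4\nu Z$. Moreover
$$\|x_i-W_i\|\le(1-\lambda\eta/n)\|x_{i-1}-W_{i-1}\|+\lambda\eta\|W_{i-1}\|.$$
Unrolling this inequality proves the claim. ∎

**Lemma A.2.** *Let $G_1,\dots,G_k$ be substochastic matrices, and let $A_i^\lambda=(1-\lambda\eta)I+\lambda\eta G_i$ for $\lambda\in[1/2,3/2]$. In the operator norm induced by $\|\cdot\|$,*
$$\|A_k^\lambda\cdots A_1^\lambda-A_k^1\cdots A_1^1\|\le2|\lambda-1|\sqrt{\eta k}.$$

*Proof.* The first product is the mean of $G_k^{b_k}\cdots G_1^{b_1}$ over independent $b_i\sim\operatorname{Ber}(\lambda\eta)$, and each such term has norm at most 1. The difference is therefore at most the $\ell_1$ distance between $\operatorname{Ber}(\lambda\eta)^{\otimes k}$ and $\operatorname{Ber}(\eta)^{\otimes k}$. Their KL divergence is at most $k(\lambda-1)^2\eta/(1-\eta)\le2k(\lambda-1)^2\eta$. Apply Pinsker's inequality. ∎

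### A.2 Proof of Lemma 4.2

Let $\bar q_b$ be the result of $b$ noiseless updates started at $q_t$, that is, updates with $P$ in place of $P_i$. The noiseless map is nonexpansive, so its step lengths, and hence its residuals, do not increase in norm. Lemma A.1 with $\lambda=1$ gives
$$\|q_{t+b}-\bar q_b\|_p\le4\sigma(1+\min\{\eta b,n\}).\tag{7}$$

*Item 1.* Starting from time 0, (7) gives $\|q_b-q^*_\gamma\|_p\le d_0+8n\nu\Lambda$ for all $b$. Hence $\Lambda\le\operatorname{sp}(v_\gamma^*)+2d_0+16n\nu\Lambda$. Both claims follow because $n\nu\le1/32$.

*Item 2.* Use (7) from time 0 and the fact that $\mathcal T_\gamma-I$ is 2-Lipschitz.

*Item 3.* The map $\Phi(x)=\mathbb E[F_{u-t}\circ\dots\circ F_1(x)]$ is $e^{-\eta(u-t)/n}$-Lipschitz. Since updates are i.i.d.,
$$\mathbb E_t[q_{u+b}-q_u]=\mathbb E_t[\Phi(q_{t+b})-\Phi(q_t)].$$
By (7), $\|q_{t+b}-q_t\|_p\le\eta b\|g_t\|_p+4\sigma(1+\eta b)$.

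*Item 4.* For $i\le u$, $\mathbb E_i\psi(q_u)$ is a 1-Lipschitz function of $q_i$. Resampling $P_i$ changes $q_i$ by at most $\eta\operatorname{sp}(v_{i-1})$. Hence $\|\mathbb E_i\psi(q_u)-\mathbb E_{i-1}\psi(q_u)\|_p\le\eta\Lambda$. Apply (6) over $t'<i\le t$. ∎

### A.3 Proof of Lemma 4.3

For $1\le i\le M$, let $\Pi_i$ be the matrix that selects greedy actions of $q_{t+i-1}$, with a fixed rule for ties. Set
$$G_i=\gamma P\Pi_i,\qquad\widehat G_i=\gamma P_{t+i}\Pi_i,\qquad\widehat A_i=(1-\eta)I+\eta\widehat G_i .$$
These matrices are substochastic, and $\mathbb E_{t+i-1}\widehat G_i=G_i$. A maximum is at least any one of its arguments, so for every $x$,
$$F_{t+i}(q_{t+i-1}+x)\ge q_{t+i}+\widehat A_ix,\qquad\mathcal T_\gamma(q_{t+i-1}+x)\ge\mathcal T_\gamma q_{t+i-1}+G_ix.\tag{8}$$

**Step 1: deleting updates.** Start from $Y_0=q_t$. At step $i$, apply $F_{t+i}$ with probability $1-\theta$ and do nothing otherwise, using independent coins. Given the first $t$ iterations, $Y_M$ has the law of $q_{t+M-B}$.

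Let $y_i$ be the average of $Y_i-q_{t+i}$ over the coins only. By (8),
$$y_i\ge\big((1-\theta)\widehat A_i+\theta I\big)y_{i-1}-\theta\,(q_{t+i}-q_{t+i-1}).$$
The matrix is nonnegative. By induction $y_i\ge-\theta w^-_i$, where $w_0^-=0$ and
$$w^-_i=\big((1-\theta)\widehat A_i+\theta I\big)w^-_{i-1}+\eta(g_{t+i-1}+\xi_{t+i}).$$
Therefore $D^-_\theta\le\mathbb E_tw^-_M/m$.

**Step 2: inserting updates.** Start again from $Y_0=q_t$. At step $i$, first apply a fresh independent copy of the update with probability $\theta'$, and then apply $F_{t+i}$. Now $Y_M$ has the conditional law of $q_{t+M+B}$, with $B\sim\operatorname{Bin}(M,\theta')$.

Let $y_i$ be the average of $Y_i-q_{t+i}$ over the coins and the fresh samples. The optional update sends $Y$ to a point with mean $Y+\theta'\eta(\mathcal T_\gamma Y-Y)$. The two inequalities in (8) give
$$y_i\ge\widehat A_i\big[(I+\theta'\eta(G_i-I))y_{i-1}+\theta'\eta\,g_{t+i-1}\big].$$
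Hence $y_i\ge\theta'w_i^+$, where $w_0^+=0$ and
$$w_i^+=\widehat A_iw_i',\qquad w'_i=(I+\theta'\eta(G_i-I))w^+_{i-1}+\eta g_{t+i-1}.$$
Therefore $D^+_{\theta'}\ge\mathbb E_tw^+_M/m$.

Both conclusions extend to $\theta=0$ and $\theta'=0$ by continuity. Thus
$$\|(D^-_\theta-D^+_{\theta'})_+\|_p\le\|w^-_M-w^+_M\|_p/m.\tag{9}$$

**Step 3: removing the noise.** With $A_i^\lambda$ as in Lemma A.2, let $\bar w^\lambda_0=0$ and $\bar w^\lambda_i=A_i^\lambda\bar w^\lambda_{i-1}+\eta g_{t+i-1}$. All matrices involved are substochastic, so $\bar w_i^\lambda$, $w_i^+$ and $w_i'$ have $\|\cdot\|_p$ norm at most $mK$.

For $\lambda=1-\theta$, the difference $x_i=w_i^--\bar w_i^\lambda$ satisfies
$$x_i=A_i^\lambda x_{i-1}+\eta\big[\xi_{t+i}+\lambda(\widehat G_i-G_i)w^-_{i-1}\big].$$
The bracket is a martingale difference. With $X=\max_{i\le M}\|x_i\|_p$, Lemma A.1 gives $X\le8m\nu(\Lambda+2mK+2X)$. Since $m\nu\le1/32$,
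$$\|w_M^--\bar w_M^{1-\theta}\|_p\le16m\sigma+32m^2\nu K.\tag{10}$$

For $\lambda=1+\theta'$, the difference $x_i=w_i^+-\bar w_i^\lambda$ satisfies
$$x_i=A_i^\lambda x_{i-1}+\eta(\widehat G_i-G_i)w'_i+\eta^2(G_i-I)\big[\theta'(G_i-I)w^+_{i-1}+g_{t+i-1}\big].$$
By linearity we may treat the two forcing terms separately. The first is a martingale difference, and by Lemma A.1 it contributes at most $4\nu\cdot2mK\,(1+3m/2)\le20m^2\nu K$. The second contributes at most $M\eta^2\cdot4mK\le4m^2\nu K$. Hence
$$\|w_M^+-\bar w_M^{1+\theta'}\|_p\le24m^2\nu K.\tag{11}$$

**Step 4: comparing the two speeds.** We have $\bar w_M^\lambda=\eta\sum_iA_M^\lambda\cdots A_{i+1}^\lambda\,g_{t+i-1}$. Lemma A.2 holds for every realization of the $G_i$, so
$$\|\bar w^\lambda_M-\bar w_M^1\|_p\le2|\lambda-1|\sqrt m\cdot mK .$$
Apply this with $\lambda=1-\theta$ and $\lambda=1+\theta'$, and combine with (9)–(11). ∎

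### A.4 Proof of Theorem 4.1

For $0\le j<L$, let $M_j=2^j\lceil1/\eta\rceil$ and $m_j=\eta M_j\in[2^j,2^{j+1}]$. Then $n\le m_{L-1}\le4n$ and $\sum_jm_j\le8n$. For each sign, define
$$a_j^\pm=\max\Big\{\sup_t\|(\mathbb E_tg_{t+M_j})_\pm\|_p,\ \|g_0\|+4\sigma\Big\}\quad(j<L),$$
$$a_L^\pm=e^{-2}K+\|g_0\|+4\sigma .$$
By the tower property and Jensen's inequality, $\|(\mathbb E_tg_{t+M})_\pm\|_p\le a_j^\pm$ whenever $j<L$ and $M\ge M_j$.

**Increments.** We claim that for $j<L$, $t\le u$ and $b\ge0$,
$$\|(\mathbb E_t[q_{u+b}-q_u])_\pm\|_p\le\eta b\,a^\pm_{j+1}+12\sigma\sqrt{m_j}.\tag{12}$$
Let $t'=\max\{t-2M_j,0\}$. By Lemma 4.2(4), replacing $\mathbb E_t$ by $\mathbb E_{t'}$ costs at most $2e\sigma\sqrt{2m_j}\le8\sigma\sqrt{m_j}$. What remains is at most $\eta b\,a^\pm_{j+1}+4\sigma$ in each of three cases:

- If $t'=0$, apply Lemma 4.2(3) at time 0.
- If $t'>0$ and $j=L-1$, apply Lemma 4.2(3) at time $t'$, using $\eta(u-t')\ge2n$.
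- If $t'>0$ and $j<L-1$, write $\mathbb E_{t'}[q_{u+b}-q_u]=\eta\sum_{i=u}^{u+b-1}\mathbb E_{t'}g_i$. Every lag $i-t'$ is at least $M_{j+1}$.

This proves (12).

**One scale.** Set $\omega=1/(48L)$ and $\theta=\omega/\sqrt{m_j}$. Let $M\in\{M_j,M_j+1\}$, so that $m_j\le m\le2m_j$. Average (12) over $b=B$, whose mean is $\theta M$. This gives
$$\|(D^+_\theta)_+\|_p\le a^+_{j+1}+12\sigma/\omega,\qquad\|(D^-_\theta)_-\|_p\le a^-_{j+1}+12\sigma/\omega.$$
For $M=M_j$ we have $\mathbb E_tg_{t+M_j}=D_0^+$, and
$$(D_0^+)_-\le(D_\theta^-)_-+(D_\theta^--D_0^+)_+ .$$
For $M=M_j+1$ we have $\mathbb E_tg_{t+M_j}=D_0^-$, and
$$(D_0^-)_+\le(D_\theta^+)_++(D_0^--D_\theta^+)_+ .$$
Apply Lemma 4.3 and recall that $a^\pm_{j+1}\ge\|g_0\|+4\sigma$. For both signs,
$$a_j^\pm\le a_{j+1}^\pm+12\sigma/\omega+16\sigma+(3\omega+112\,m_j\nu)K.$$

**Solving the recursion.** Summing over $j$ gives
$$a_0^\pm\le\|g_0\|+CL^2\sigma+\big(e^{-2}+\tfrac1{16}+896\,n\nu\big)K\le\|g_0\|+CL^2\sigma+0.27K.$$
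For $t\ge M_0$, Lemma 4.2(4) with $\psi=(\mathcal T_\gamma-I)/2$ gives $\|g_t\|_p\le a_0^++a_0^-+8\sigma$. For $t<M_0$, Lemma 4.2(2) applies. Thus
$$K\le2\|g_0\|+CL^2\sigma+0.54K.$$
Since $\sigma\le4\nu R$, this proves (4).

For (5), run a second copy from $q^*_\gamma$ on the same samples, and apply (4) to it. At time $t$ the two copies differ by at most $e^{-\eta t/n}d_0$, so their residuals differ by at most twice that. ∎

The same coupling, together with Lemma 4.2(1), gives
$$\|q_t-q^*_\gamma\|_p\le2\operatorname{sp}(v_\gamma^*)+e^{-\eta t/n}d_0.\tag{13}$$

## B Proof of Theorem 3.1

Subtract $J^*$ from all rewards. This subtracts $J^*z_t$ from $q_t$ and leaves every error in the theorem unchanged. We may thus assume $J^*=0$ and $|r|\le1$.

By (1), $h-\min h$ is a supersolution of the discounted Bellman equation and $h-\max h$ is a subsolution. Hence $\|v^*_\gamma\|\le H$ and $\|q^*_\gamma\|\le2H$ for all $\gamma$.

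**End of an epoch.** In epoch $k$ we have $n=2^k$, $L=k+1$, $\nu\le2^{-k}$ and $\|q_t\|\le z_t\le2^k$. Let $t_k$ be the last iteration of the epoch and $\gamma^{(k)}$ its discount factor. Condition on the start of the epoch, where $d_0\le2^k+2H$. The epoch length makes the exponential factor in (5) and (13) at most $4^{-k}$. Therefore
$$\|q_{t_k}\|_p\le CH,\qquad\|\mathcal T_{\gamma^{(k)}}q_{t_k}-q_{t_k}\|_p\le CHk^22^{-k}.$$

**Within an epoch.** Let $T$ lie in epoch $k\ge2$. Switching to $\gamma^{(k)}$ changes the residual of $q_{t_{k-1}}$ by at most $2^{-k}\|q_{t_{k-1}}\|$. Apply (4) and Lemma 4.2(1) conditionally on $q_{t_{k-1}}$, and then take $L^p$ norms. Since $\|\mathcal T_1q-\mathcal T_{\gamma^{(k)}}q\|\le2^{-k}\|q\|$, we obtain
$$\|q_T\|_p\le CH,\qquad\|\mathcal T_1q_T-q_T\|_p\le CHk^22^{-k}.$$
By Markov's inequality, both norms are at most $e$ times these bounds with probability at least $1-2e^{-p}\ge1-\delta$.

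**The two tasks.** For $\pi=\pi_T$, greediness gives
$$r(s,\pi(s))+(Pv_T)(s,\pi(s))-v_T(s)\ge-\|\mathcal T_1q_T-q_T\|.$$
Summing along a trajectory of $\pi$ shows $J^\pi(s)\ge-\|\mathcal T_1q_T-q_T\|$. Also $z_T\ge z_{t_{k-1}}\ge2^{k-2}$, so $|v_T(s)|/z_T\le CH2^{-k}$.

Finally, $2^k\le T\le Cpk8^k$. Hence $k\le\log_2T$ and $2^{-k}\le C(p\log T/T)^{1/3}$. In the first epoch, $T\le Cp$ and all errors are bounded by a constant, so the claim holds after enlarging $C$. ∎

## C Proof of Theorem 3.3

Notation introduced here is local to this appendix.

### C.1 A Normal Form for Schemes

If $\alpha_t+\beta_t=0$, earlier iterations are irrelevant. We may then start at $t$ from the zero table and set $\alpha_t=1$. This only decreases $T$. So assume $\alpha_t+\beta_t>0$ for all $t$.

Multiplying $q_t$ by $z_T^{-1}\prod_{i>t}(\alpha_i+\beta_i)$ turns (3) into
$$q_t=(1-\mu_{t-1})q_{t-1}+\mu_{t-1}P_tv_{t-1}+w_tr,\tag{14}$$
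where $\mu_t\in[0,1]$, $w_t\ge0$ and $\sum_tw_t=1$. Set $\mu_T=1$. For $1\le i<t$, define
$$R(t,i)=\prod_{i<j<t}(1-\mu_j),\qquad\mathsf K(t,i)=\mu_iR(t,i).$$
All other entries of the substochastic $T\times T$ matrix $\mathsf K$ are zero. Let $f(t)=\sum_{i\le t}w_i\prod_{i\le j<t}(1-\mu_j)$. Unrolling (14) gives
$$q_t=f(t)\,r+\sum_{i<t}\mathsf K(t,i)P_{i+1}v_i .$$
We view $f$, $v(s)$ and $q(s,a)$ as vectors indexed by time. An action with reward $b$ and a deterministic successor $s'$ then has $q(s,a)=bf+\mathsf Kv(s')$.

Write $\langle x\rangle=\sum_{t=1}^T\mu_tx(t)$. The terms $\mu_tR(t,i)=R(t,i)-R(t+1,i)$ telescope, and $R(T+1,i)=0$ for $i<T$. Hence
$$\sum_{t>i}\mu_tR(t,i)=1\ \ (i<T),\qquad\langle f\rangle=1,\qquad\langle\mathsf Kx\rangle=\langle x\rangle-x(T).\tag{15}$$
Since $\mathsf K$ is nilpotent, also $\langle x\rangle=\sum_{k\ge0}(\mathsf K^kx)(T)$.

**Units.** We describe instances with rewards in $[-2,2]$, to be mapped into $[0,1]$ by $r\mapsto(r+2)/4$. Put $\Delta_1=9\epsilon_1$ and $\Delta_H=9\epsilon_H$. In these units, an $\epsilon$-accurate policy loses at most $4\epsilon$.

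For the reward task, the one-state MDP with reward 1 in the original units forces $|\lambda z_T-1|\le\epsilon$. So an accurate estimate implies $|v_T(s)-J^*|\le8\epsilon$ for the iterate (14) in the new units.

**The sink.** Some instances contain a state $\bot$ with a zero-reward self-loop. To make them communicating, $\bot$ has a second action with reward $-1$. It moves to a designated state $o$ with probability $\varrho=10^{-4}/(TH)$ and otherwise stays at $\bot$. With probability at least $1-10^{-4}$ this move is never sampled, and then $v(\bot)=0$. Call this event $\mathcal E$.

### C.2 Instances with Small Span

We use two gadgets.

- *Timing gadget.* States $x,y$ each have a zero-reward self-loop. One can also move from $x$ to $y$ with reward $1$, and from $y$ to $x$ with reward $-1$.
- *Tie gadget.* State $s_0$ has two zero-reward actions, each leading to $x$ or $y$ with equal probability. States $x$ and $y$ pay $1$ and $-1$ respectively and return to $s_0$.

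In each gadget there is an $h$ with $\operatorname{sp}(h)\le2$ and $r(s,a)+(Ph)(s,a)=h(s)$ for all pairs. So every policy has average reward 0. From any state, any state $o$ can be reached in at most 4 expected steps.

**Lemma C.1.** *For either gadget and any state $o$ in it, $\mathbb P(v_T(o)>\Delta_1)<1/48$.*

*Proof.* For the reward task this is immediate. For the policy task, lower all gadget rewards by $\Delta_1\le1/2$ and add a zero-reward exit from $o$ to $\bot$.

Let $\tau(s)$ be the least expected time to reach $o$ from $s$. Equation (1) holds with $J^*=0$, bias $h(s)-h(o)-\Delta_1\tau(s)$ on the gadget, and bias 0 at $\bot$. The span is at most 4, so the rescaled MDP lies in $\mathcal C(1)$.

On $\mathcal E$ the exit has value 0. By monotonicity, the final value of each gadget action is at least its original value minus $\Delta_1$. Suppose $\mathcal E$ holds and $v_T(o)>\Delta_1$ in the original gadget. Then the greedy policy never exits and loses $\Delta_1>4\epsilon_1$. The probability in the lemma is therefore at most $1/50+10^{-4}<1/48$. ∎

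**The timing gadget.** Here
$$v(x)=\max\{\mathsf Kv(x),\,f+\mathsf Kv(y)\},\qquad v(y)=\max\{\mathsf Kv(y),\,-f+\mathsf Kv(x)\}.$$
Thus $v(y)=v(x)-f$, and $v(x)=\mathsf Kv(x)+(f-\mathsf Kf)_+$. Lemma C.1 gives
$$\langle(f-\mathsf Kf)_+\rangle=v_T(x)\le\Delta_1.\tag{16}$$

**The tie gadget.** Here $v(x)=f+\mathsf Kv(s_0)$ and $v(y)=-f+\mathsf Kv(s_0)$. Let $\chi^1,\chi^2$ be the independent sign sequences sampled by the two actions. With entrywise products,
$$v(s_0)=\mathsf K^2v(s_0)+U+|Z|,\qquad U=\tfrac12\mathsf K\big(f(\chi^1+\chi^2)\big),\qquad Z=\tfrac12\mathsf K\big(f(\chi^1-\chi^2)\big).$$
Therefore $v_T(s_0)+v_T(x)=f(T)+\langle U\rangle+\langle|Z|\rangle$.

Let $\varsigma(t)^2=\sum_i\mathsf K(t,i)^2f(i)^2$. Each $Z(t)$ is a Rademacher sum with variance $\varsigma(t)^2/2$, and its fourth moment is at most three times its squared variance. Hölder's and Minkowski's inequalities give
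$$\mathbb E\langle|Z|\rangle\ge\langle\varsigma\rangle/\sqrt6,\qquad\mathbb E\big[\langle|Z|\rangle^2\big]\le\langle\varsigma\rangle^2/2.$$
By the Paley–Zygmund inequality, $\langle|Z|\rangle\ge\langle\varsigma\rangle/5$ with probability at least $1/12$. Flipping all signs preserves $|Z|$ and negates $U$. So $v_T(s_0)+v_T(x)\ge\langle\varsigma\rangle/5$ with probability at least $1/24$.

One of these two states therefore has value at least $\langle\varsigma\rangle/10$ with probability at least $1/48$. By Lemma C.1,
$$\langle\varsigma\rangle\le10\Delta_1.\tag{17}$$

### C.3 Instances with Large Span

**Lemma C.2.** *The vector $Y=\sum_{j=0}^{H-1}\mathsf K^jf$ satisfies $\max_tY(t)\le16\Delta_H$.*

*Proof.* Let $o$ have a self-loop with reward $-\Delta_H$ and an exit that reaches $\bot$ in $H$ deterministic steps. These steps all pay $+1$ in one instance and $-1$ in another. In both, $J^*=0$ and the remaining path reward solves (1), so the rescaled MDPs lie in $\mathcal C(H)$. On $\mathcal E$ the iterates are deterministic, and the exit has value $\pm Y$.

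Let $u$ solve $u=\max\{Y,\mathsf Ku\}$. This is $v(o)$ in the positive instance if the self-loop is free. By monotonicity, the positive instance has $v_T(o)\ge u(T)-\Delta_H$. For the reward task this gives $u(T)\le2\Delta_H$.

For the policy task, the exit must be greedy in both instances. The positive instance gives $Y(T)\ge u(T)-\Delta_H$. In the negative instance the self-loop has final value at least $-\Delta_H$, so $Y(T)\le\Delta_H$. Again $u(T)\le2\Delta_H$.

It remains to show $u(T)\ge Y(t)/8$ for each $t$. Put $k(i)=(\mathsf Ku)(i)$ for $i\le T$ and $k(T+1)=u(T)$. Then
$$k(i+1)=k(i)+\mu_i\,(Y(i)-k(i))_+,$$
so $k$ is nonnegative and nondecreasing. Also $Y(i+1)\ge(1-\mu_i)Y(i)$ by (14).

Let $i_0\le T$ be the last index with $\prod_{t\le j<i_0}(1-\mu_j)\ge1/2$. Then $Y(i)\ge Y(t)/2$ for $t\le i\le i_0$, and $\sum_{i=t}^{i_0}\mu_i\ge1/2$. If $u(T)\ge Y(t)/4$ we are done. Otherwise $k$ grows by at least $\mu_iY(t)/4$ at each such $i$, so $u(T)\ge Y(t)/8$. ∎

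### C.4 Combining the Constraints

Let $\ell=16\Delta_H/H$ and $\bar f=\min\{f,\ell\}$. By Lemma C.2,
$$f-\bar f\le(f-Y/H)_+\le\frac1H\sum_{j=0}^{H-1}\sum_{i=0}^{j-1}\mathsf K^i(f-\mathsf Kf)_+.$$
By (15) and (16), $\langle f-\bar f\rangle\le(H-1)\Delta_1/2$ and $f(T)=\langle f-\mathsf Kf\rangle\le\Delta_1$. Hence
$$\sum_{i<T}\mu_i\bar f(i)\ge1-H\Delta_1\ge1/2 .$$

Let $I_t=\{1\le i<t:R(t,i)>1/2\}$ and $e_t=\sum_{i\in I_t}\mathsf K(t,i)\bar f(i)$. For each $i<T$, telescoping shows that $\sum_{t:\,i\in I_t}\mu_tR(t,i)$ lies in $[1/2,1]$. Consequently
$$\sum_t\mu_te_t\ge\frac14,\qquad\sum_t\mu_t|I_t|\le2T.$$
We have $e_t\le\ell$, and $e_t\le\varsigma(t)|I_t|^{1/2}$ by Cauchy–Schwarz. Hölder's inequality now gives
$$\frac14\le\ell^{1/3}\sum_t\mu_t\,\varsigma(t)^{2/3}|I_t|^{1/3}\le\ell^{1/3}\langle\varsigma\rangle^{2/3}(2T)^{1/3}.$$
By (17), $\Delta_H\Delta_1^2\,T\ge cH$. ∎

## D Proof of Theorem 5.1

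**Part (a).** The table $q_T$ has residual $g_T$ both for $\mathcal T_\gamma$ and for the evaluation operator of $\pi_T$. So it lies within $n\|g_T\|$ of both fixed points, and $\|v_\gamma^*-v_\gamma^{\pi_T}\|\le2n\|g_T\|$. Apply (5) with $d_0\le n$ and $e^{-\eta T/n}=1/T$, and then Markov's inequality. The initialization term is absorbed because $n^2/T\le\sqrt{n^3/T}$.

**Part (b).** We use rewards in $[-1,1]$. Mapping them affinely into $[0,1]$ preserves greedy policies and halves losses.

*Case $\eta T\le n/8$.* State $o$ can stay with reward $-3/n$, or pay $-1$ to enter an absorbing state with reward 0. The final value of staying is at least $-3z_T/n\ge-3\eta T/n$. The final value of leaving is $-(1-(1-\eta)^T)\le-\frac12\min\{1,\eta T\}$, which is smaller. So the greedy policy stays and loses $3-1=2$.

*Case $\eta T>n/8$.* State $o$ can stay with reward $-\Delta$, where $\Delta=\min\{1,n\sqrt\eta/144\}$. It can also leave with reward 0, moving with equal probability to one of two absorbing states with rewards $\pm1$. Leaving has true value 0, so staying loses $n\Delta$.

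The absorbing states have iterates $\pm z_t$. With independent signs $\chi_i$, the entry for leaving is
$$W_t=\gamma\eta\sum_{i\le t}(1-\eta)^{t-i}z_{i-1}\chi_i .$$
Since $v_t(o)\ge W_t$, the entry for staying exceeds $W_T$ by at least $X-\Delta$, where
$$X=\gamma\eta\sum_{j<T}(1-\eta)^{T-1-j}W_j-W_T .$$
The coefficient of $\chi_{T-k}$ in $X$ is
$$\gamma\eta\,z_{T-k-1}\big[\gamma\eta k(1-\eta)^{k-1}-(1-\eta)^k\big],$$
where the bracket equals $-1$ for $k=0$.

For $0\le k\le1/(4\eta)$, the bracket is at most $-1/2$. For these $k$ we also have $\eta(T-k-1)\ge n/16$, so $z_{T-k-1}\ge n(1-e^{-1/16})\ge n/17$. Hence $X$ has standard deviation at least $n\sqrt\eta/72$.

The Paley–Zygmund inequality for $X^2$ and symmetry give $\mathbb P(X>\Delta)\ge3/32>1/11$. On this event the greedy policy stays. Because $\eta>n/(8T)$, it loses $n\Delta\ge c\min\{1,\sqrt{n^5/T}\}$. ∎
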